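# The Spatiotemporal Model of IoT Enabled Cellular Networks: An Elementary Steady-State and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gharbieh, ElSawy, Bader, and Alouini model the cellular Internet of Things (IoT) uplink as queues coupled through interference. Their main theorems state that, under spatial and temporal independence approximations, an iterative algorithm yields the steady state of a device for the baseline, power-ramping, and backoff schemes. This paper gives an elementary proof under the same approximations. One application of the strong law of large numbers replaces the matrix-analytic method and covers all three schemes, whether or not the queue is stable. Whenever the steady state is unique, each algorithm converges to it from every initialization. Without uniqueness, the baseline and backoff algorithms still converge to a steady state from every initialization, and the power-ramping algorithm does so from the idle and uniform initializations. Two examples show that uniqueness can fail and that the power-ramping algorithm can then fail to converge from other initializations.

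**Index Terms:** IoT, random access, power ramping, backoff, queueing theory, stochastic geometry, monotone iteration.

## I. Introduction

IoT devices that share a random access channel affect each other's queues. A backlogged device generates interference, which prolongs the backlog of other devices. Gharbieh *et al.* [1] capture this feedback with two coupled calculations. Stochastic geometry converts the distribution of protocol phases into success probabilities, and queueing theory converts these back into a distribution of phases. Theorems 1–3 of [1] assert that alternating the two calculations produces the steady state.

The proof in [1] solves a two-dimensional Geo/PH/1 chain and then sums over the queue length. It uses the mean-drift criterion for quasi-birth-death processes, the matrix-geometric theorem, a rank-one formula for the rate matrix, and a separate chain for unstable queues. Convergence is attributed to a fixed point theorem, with no contraction or monotonicity property verified. The later papers [2], [3] make the same appeal.

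Simpler tools are known for related models. Kumar *et al.* [4] replace the Markov chain of saturated IEEE 802.11 by a renewal-reward argument. Lee and Dai [5] analyze buffered Aloha through the head-of-line packet and find two operating points; see also [6] on uplink metastability. Song *et al.* [7] describe single-cell power ramping by products of failure probabilities and iterate numerically. Monotone evolution from the empty state is used for Aloha in [8], [9]. We apply these ideas to the model of [1], whose iteration needs more than coordinatewise monotonicity once the queues saturate.

### A. Methodology, Contribution, and Organization

Interference depends on the time that devices spend in each phase, so we count that time packet by packet and never compute the queue length. Under the approximations of [1], the contributions are as follows.

- A short sample-path argument gives one formula for the phase distribution in all three schemes and both stability regimes.
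- Convergence for power ramping follows from an ordering of tail sums. It holds from the idle and uniform initializations, and from all initializations when the steady state is unique.
- Convergence for the baseline and backoff schemes follows from scalar arguments and holds from all initializations.
- Two counterexamples show that neither uniqueness nor unrestricted convergence holds in general.

The theorems of [1] refer to *the* steady state. They are therefore proved here for every initialization and all parameters at which that state is well defined. No lemma of [1] is assumed.

Section II gives the model, Section III the common framework, and Section IV the three theorems. Section V contains the counterexamples, which the proofs do not use. Section VI concludes.

## II. System Model and Assumptions

### A. Spatial & Physical Layer Parameters

Base stations (BSs) form a Poisson point process (PPP) of intensity $\lambda$, and there are on average $\tilde\alpha$ devices per BS per code. The path-loss exponent is $\eta>2$, the noise power is $\sigma^2\ge0$, and fading gains are independent unit-mean exponentials. A transmission succeeds if its signal-to-interference-plus-noise ratio exceeds $\theta>0$.

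There are $M$ transmitting phases. In phase $k$, a device inverts its path loss so that its own BS receives mean power $\rho_k$, where $0<\rho_1<\dots<\rho_M$. Let $\Pi_k$ be the probability of phase $k$. The success probabilities in [1, Appendices B and C] are computed in the following model.

**Approximation 1.** Each transmitting phase $k$ contributes two populations of interferers, and all these populations are independent.

- *Inter-cell.* Devices form a PPP of intensity $\lambda\tilde\alpha\Pi_k$ and have i.i.d. link distances $r$ with $\mathbb E[r^2]=1/(\pi\lambda)$. A device at distance $d$ from the test BS interferes if $d>r$, with mean received power $\rho_k(r/d)^\eta$.
- *Intra-cell.* The number of interferers is Poisson with mean $\tilde\alpha\Pi_kV_k$, where $V_k$ is gamma distributed with mean $1$ and shape $c=3.575$. This is the negative binomial law of [1]. Each interferer has mean received power $\rho_k$.

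### B. MAC Layer Parameters

Write $\bar x=1-x$, and let $\mathbf e$ be the all-ones column vector. In each slot a packet arrives independently with probability $a\in(0,1]$. Packets wait in an infinite buffer and are served in order, starting no earlier than the slot after their arrival. Each packet begins in phase 1, so its initial phase vector is $\boldsymbol\beta=(1,0,\dots,0)$. It changes phase according to a substochastic matrix $\mathbf S$ and departs with probabilities $\mathbf s=\mathbf e-\mathbf{Se}$.

1. **Baseline.** Here $M=1$, and the packet is sent in every slot until it succeeds.
2. **Power ramping.** A failure in phase $m<M$ leads to phase $m+1$. A failure in phase $M$ leads to phase 1.
3. **Backoff.** Only phase 1 transmits, so $M=1$. A failure is followed by $N\ge0$ silent phases of one slot each, and then by a silent phase that lasts $i\ge0$ slots with probability $q\bar q^{\,i}$, where $0<q\le1$.

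The row vector $\boldsymbol\Pi$ of all phase probabilities lies in $\Delta=\{\boldsymbol\Pi\ge0:\boldsymbol\Pi\mathbf e\le1\}$. The idle probability is $x_\circ=1-\boldsymbol\Pi\mathbf e$.

**Approximation 2.** Attempts succeed independently across slots. In phase $m$ they do so with the probability $p_m(\boldsymbol\Pi)$ determined by Approximation 1.

We call $\boldsymbol\Pi$ a *steady state* if an initially empty device facing the probabilities $p_m(\boldsymbol\Pi)$ spends a long-run fraction $\Pi_j$ of its slots in each phase $j$. Section III shows that this agrees with the separate stable and unstable definitions in [1]. As in [1], all results concern this approximate model.

## III. Outline of the Analytical Framework

### A. Queueing Analysis

Fix positive success probabilities, so that service ends almost surely from every phase. Define

$$\mathbf v=\boldsymbol\beta\sum_{i\ge0}\mathbf S^i=\boldsymbol\beta(\mathbf I-\mathbf S)^{-1},\qquad D=\mathbf{ve}.$$

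Thus $v_j$ is the mean number of slots that a packet spends in phase $j$, and $D$ is its mean service time. The next lemma combines the classical single-server recursion [10] with renewal-reward counting.

**Lemma 1.** *The long-run phase fractions of an initially empty device are almost surely*

$$\frac{\mathbf v}{\max\{1/a,\,D\}}.\tag{1}$$

*The queue is stable, meaning that the idle state is positive recurrent, if and only if $aD<1$. In that case (1) is the phase marginal of its stationary distribution.*

*Proof.* Let packet $n$ arrive in slot $A_n$, need $\tau_n$ slots of service, and leave in slot $E_n$, with $E_0=0$. Then $E_n=\max\{A_n,E_{n-1}\}+\tau_n$, so

$$E_n=\max_{1\le k\le n}(A_k+\tau_k+\dots+\tau_n).$$

By the strong law, the $k$th term is $k/a+(n-k)D+o(n)$, uniformly in $k\le n$. Hence $E_n/n\to\max\{1/a,D\}$. By the strong law again, $nv_j+o(n)$ of the first $E_n$ slots are spent in phase $j$. Since $E_{n+1}/E_n\to1$, this proves (1).

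The idle fraction is therefore $\max\{1-aD,0\}$. By the ergodic theorem for Markov chains, it is positive exactly when the idle state is positive recurrent, and time fractions then equal stationary probabilities. ∎

### B. Stochastic Geometry Analysis

Define the increasing function

$$J(t)=\int_1^\infty\frac{t\,du}{t+u^{\eta/2}}=\frac{2t}{\eta-2}\,{}_2F_1\!\left(1,1-\tfrac2\eta;2-\tfrac2\eta;-t\right).$$

The second form is Euler's integral after the substitution $z=u^{-\eta/2}$. For $\eta=4$, $J(t)=\sqrt t\arctan\sqrt t$.

**Lemma 2.** *Under Approximation 1, with $t_{km}=\theta\rho_k/\rho_m$,*

$$-\log p_m(\boldsymbol\Pi)=\frac{\theta\sigma^2}{\rho_m}+\sum_{k=1}^M\left[\tilde\alpha\Pi_kJ(t_{km})+c\log\!\left(1+\frac{\tilde\alpha\Pi_k}{c}\,\frac{t_{km}}{1+t_{km}}\right)\right].\tag{2}$$

*Proof.* See Appendix A. ∎

Equation (2) contains the success probabilities of [1] for all three schemes.

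### C. The Iterative Solution

Algorithms 2–4 of [1] have the following common form.

> **Iteration.** Choose $\boldsymbol\Pi^{[0]}\in\Delta$. Repeat the following until successive iterates differ by less than $\epsilon$.
>
> 1. Compute the $p_m$ from (2) and form $\mathbf S$.
> 2. Find the invariant probability vector $\boldsymbol\pi$ of $\mathbf S+\mathbf s\boldsymbol\beta$.
> 3. If $\bar a\,\boldsymbol\pi\mathbf s>a\,\boldsymbol\pi\mathbf{Se}$, replace $\boldsymbol\Pi$ by the stationary phase marginal of the queue. Otherwise replace it by $\boldsymbol\pi$.

Let $F(\boldsymbol\Pi)$ be the vector (1) evaluated at the probabilities (2). This defines a continuous map $F:\Delta\to\Delta$.

**Lemma 3.** *One pass of the iteration is $\boldsymbol\Pi\mapsto F(\boldsymbol\Pi)$. The steady states are exactly the fixed points of $F$. In particular, if the iterates converge, their limit is a steady state.*

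*Proof.* Invariance means $\boldsymbol\pi(\mathbf I-\mathbf S)=(\boldsymbol\pi\mathbf s)\boldsymbol\beta$, that is, $\boldsymbol\pi=(\boldsymbol\pi\mathbf s)\mathbf v$. Thus $\boldsymbol\pi=\mathbf v/D$ and $\boldsymbol\pi\mathbf s=1/D$. The test in step 3 reads $\bar a/D>a(1-1/D)$, or $aD<1$. By Lemma 1, both branches return (1). The remaining claims follow from Lemma 1 and continuity. ∎

Appendix B checks directly that the matrix formulas used for step 3 in [1] also return (1). Whenever the iterates converge, the algorithm stops for every $\epsilon>0$, and its output tends to their limit as $\epsilon\to0$. It remains to prove convergence.

## IV. Performance Analysis

### A. Baseline Scheme

**Theorem 1.** *Under Approximations 1 and 2, the baseline iteration converges to a steady state from every initialization.*

*Proof.* Put $y=1-x_\circ$. Here $v=D=1/p$, so $F(y)=\min\{a/p(y),1\}$. By (2), $F$ is nondecreasing. The iterates are therefore monotone and bounded, and Lemma 3 applies.

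Algorithm 2 of [1] exits early with $y=1$ if $p(y)\le a$. This gives the same answer, since then $p(1)\le a$ and $F(y)=F(1)=1$. ∎

### B. Power-Ramping Scheme

Let $T_j(\boldsymbol\Pi)=\sum_{k\ge j}\Pi_k$. Write $\boldsymbol\Pi\preceq\boldsymbol\Pi'$ if $T_j(\boldsymbol\Pi)\le T_j(\boldsymbol\Pi')$ for every $j$. This is the usual stochastic order on power levels, with the idle state lowest.

**Theorem 2.** *Under Approximations 1 and 2, the power-ramping scheme has a least steady state $\boldsymbol\Pi^-$ and a greatest steady state $\boldsymbol\Pi^+$ in the order $\preceq$. The iteration converges to $\boldsymbol\Pi^-$ from the idle initialization $\mathbf 0$, and to $\boldsymbol\Pi^+$ from the uniform initialization $\mathbf u=(1/M,\dots,1/M)$. From any initialization, all its limit points lie between $\boldsymbol\Pi^-$ and $\boldsymbol\Pi^+$. In particular, if the steady state is unique, the iteration converges to it from every initialization.*

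*Proof.* Put $w_k=\bar p_1\cdots\bar p_{k-1}$, with $w_1=1$. A packet starts $1/(1-w_{M+1})$ ramps on average, and each ramp reaches phase $k$ with probability $w_k$. So $v_k=w_k/(1-w_{M+1})$, and $F$ maps $\Delta$ into the compact convex set

$$K=\{\boldsymbol\Pi\in\Delta:\Pi_1\ge\dots\ge\Pi_M\}.$$

We show in two steps that $F$ preserves $\preceq$ on $K$.

*Larger tails give more failures.* By (2),

$$g_k:=\frac{\partial(-\log p_m)}{\partial\Pi_k}=\tilde\alpha J(t_{km})+\frac{\tilde\alpha}{1+1/t_{km}+\tilde\alpha\Pi_k/c}.$$

On $K$, $t_{km}$ increases with $k$ and $\Pi_k$ does not, so $0=:g_0\le g_1\le\dots\le g_M$. Along the segment from $\boldsymbol\Pi$ to $\boldsymbol\Pi'\succeq\boldsymbol\Pi$ in $K$, summation by parts gives

$$d(-\log p_m)=\sum_kg_k\,d\Pi_k=\sum_k(g_k-g_{k-1})\,dT_k\ge0.$$

*More failures give larger tails.* By (1),

$$T_j(F(\boldsymbol\Pi))=\min\left\{\frac{a\sum_{k=j}^Mw_k}{1-w_{M+1}},\ \frac{\sum_{k=j}^Mw_k}{\sum_{k=1}^Mw_k}\right\}.$$

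The first entry is nondecreasing in every $\bar p_m$. So is the second, because $w_k/w_j$ is nondecreasing in $\bar p_m$ for $k\ge j$ and nonincreasing for $k<j$. The case $w_j=0$ follows by continuity.

Every $\boldsymbol\Pi\in K$ satisfies $\mathbf 0\preceq\boldsymbol\Pi\preceq\mathbf u$, because its last $M-j+1$ entries average at most $1/M$. Hence $F^n(\mathbf 0)$ increases and $F^n(\mathbf u)$ decreases. Their tail sums converge, and the limits $\boldsymbol\Pi^-$ and $\boldsymbol\Pi^+$ are steady states by Lemma 3. For any initialization, $\boldsymbol\Pi^{[1]}\in K$, so

$$F^n(\mathbf 0)\preceq\boldsymbol\Pi^{[n+1]}\preceq F^n(\mathbf u).$$

Letting $n\to\infty$ places every limit point, and in particular every steady state, between $\boldsymbol\Pi^-$ and $\boldsymbol\Pi^+$. ∎

### C. Backoff Scheme

In a saturated queue with backoff, more failures mean fewer transmissions, so the iterates may oscillate. We control the oscillation by a short special case of the argument behind Coppel's theorem on interval maps without two-cycles [11].

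**Theorem 3.** *Under Approximations 1 and 2, for every $N\ge0$ and $q\in(0,1]$, the backoff iteration converges to a steady state from every initialization.*

*Proof.* On average a packet makes $1/p$ attempts and fails $\bar p/p$ times. Each failure costs $B=N+\bar q/q$ silent slots on average. Thus $v_1=1/p$ and $D=(1+B\bar p)/p$. The vector $F(\boldsymbol\Pi)$ depends only on $y=\Pi_1$, so it suffices to prove convergence of

$$y_{n+1}=f(y_n),\qquad f(y)=\min\left\{\frac a{p(y)},\ \frac1{1+B\bar p(y)}\right\}.$$

After the first step, the $y_n$ are bounded away from zero.

By (2), $p$ is nonincreasing and log-convex. Hence $\bar p$ is concave and nonnegative, and $\bar p(y)/y$ is nonincreasing. It follows that

$$yf(y)=\min\left\{\frac{ay}{p(y)},\ \frac1{1/y+B\bar p(y)/y}\right\}\quad\text{is strictly increasing on }(0,1].\tag{3}$$

We claim that after a rise $y_{n+1}>y_n$, all later terms exceed $y_n$. Otherwise, take the first $m>n$ with $y_{m+1}\le y_n$. Since $y_n<y_m$, some $j\in[n,m)$ has $y_j<y_m\le y_{j+1}$. Also $y_j\ge y_n\ge y_{m+1}$. Therefore $y_jy_{j+1}\ge y_my_{m+1}$, contradicting (3). Symmetrically, after a fall $y_{n+1}<y_n$, all later terms are below $y_n$.

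If the sequence is eventually monotone, it converges. If not, the terms followed by a rise increase to a limit $y_-$, and those followed by a fall decrease to a limit $y_+$. The direction changes infinitely often, so $f(y_-)=y_+$ and $f(y_+)=y_-$. Then $y_-f(y_-)=y_+f(y_+)$, and (3) gives $y_-=y_+$. Lemma 3 completes the proof. ∎

## V. Numerical Example & Limits of the Theorems

The steady state need not be unique, even in the parameter range of [1, Section V]. Take the baseline scheme with $\eta=4$, $\rho_1=\sigma^2$, $a=0.1$, $\tilde\alpha=8$, and $\theta=0.2$. Then $0.188<J(\theta)<0.1881$, and (2) gives

$$-\log p(1)=0.2+8J(\theta)+c\log\!\left(1+\tfrac4{3c}\right)>2.8>\log10,$$

$$-\log p(\tfrac14)\le0.2+2\left(J(\theta)+\tfrac16\right)<0.91<\log2.5.$$

Thus $F(1)=1$ and $F(1/4)<1/4$. The initialization $x_\circ=0$ returns a saturated steady state, whereas $x_\circ=0.75$ leads to a stable one with $x_\circ>0.75$.

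The restriction on initializations in Theorem 2 cannot simply be dropped either.

**Proposition 1.** *There are power-ramping parameters and an initialization for which the distance between successive iterates is bounded away from zero. For all sufficiently small $\epsilon$, the algorithm then never stops.*

*Proof.* See Appendix C. ∎

This construction uses a very large $M$. We do not determine whether nonconvergence also occurs for the small values of $M$ used in practice.

## VI. Conclusions

Under the approximations of [1], the phase distribution of a device is the mean time per packet in each phase, divided by the larger of the mean interarrival and service times. This identity replaces the matrix-analytic solution for all three schemes. It also exposes the monotonicity that makes each algorithm converge from every initialization when the steady state is unique. When there are several steady states, the answer depends on the initialization, and the idle initialization converges for every scheme.

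## Appendix

### A. Proof of Lemma 2

This is the standard Rayleigh fading calculation [1], [12], written in terms of void probabilities.

Since the desired gain is exponential, $p_m=e^{-\theta\sigma^2/\rho_m}\,\mathbb E\prod_ie^{-\theta I_i/\rho_m}$, where the $I_i$ are the received interference powers. Averaging over its fading, an interferer of mean power $\rho_kg$ contributes the factor $1/(1+tg)$, where $t=t_{km}$. Mark each interferer independently with probability $tg/(1+tg)$. The expected product is then the probability that no interferer is marked.

For the inter-cell population of phase $k$, put $u=(d/r)^2$. The mean number of points with $u\le z$ is $\lambda\tilde\alpha\Pi_k\pi z\,\mathbb E[r^2]=\tilde\alpha\Pi_kz$. Interferers have $u>1$ and $g=u^{-\eta/2}$. The number marked is therefore Poisson with mean $\tilde\alpha\Pi_kJ(t)$.

For the intra-cell population, given $V_k$, the number marked is Poisson with mean $\tilde\alpha\Pi_kV_kt/(1+t)$. Moreover, $\mathbb E[e^{-xV_k}]=(1+x/c)^{-c}$. Multiplying the probabilities that these independent counts vanish gives (2). ∎

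### B. Agreement with the Matrix Formulas

Let $aD<1$ and $\mathbf Z=\mathbf I-\bar a\mathbf S-a\mathbf e\boldsymbol\beta$. This matrix is invertible, since the substochastic matrix $\bar a\mathbf S+a\mathbf e\boldsymbol\beta$ permits eventual exit from every phase. In [1], step 3 is carried out with $\mathbf R=a\mathbf{SZ}^{-1}$ and

$$\mathbf x_1(\mathbf I-a\mathbf s\boldsymbol\beta-\bar a\mathbf S-\bar a\mathbf{Rs}\boldsymbol\beta)=ax_\circ\boldsymbol\beta,\qquad\boldsymbol\Pi(\mathbf I-\mathbf R)=\mathbf x_1,\qquad x_\circ+\boldsymbol\Pi\mathbf e=1.$$

These are the defining equations in the proof of [1, Lemma 3]; the solution displayed there omits an inverse and interchanges two factors.

Since $\mathbf{Ze}=\bar a\mathbf s$, we have $\bar a\mathbf{Rs}=a\mathbf{Se}$, so the first equation is $\mathbf x_1\mathbf Z=ax_\circ\boldsymbol\beta$. Also $(\mathbf I-\mathbf R)\mathbf Z=(\mathbf I-a\mathbf{ev})(\mathbf I-\mathbf S)$, which is invertible because $aD\ne1$. Hence $\boldsymbol\Pi(\mathbf I-a\mathbf{ev})=ax_\circ\mathbf v$, and so $\boldsymbol\Pi=a(x_\circ+\boldsymbol\Pi\mathbf e)\mathbf v=a\mathbf v$, as in (1).

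### C. Proof of Proposition 1

*Parameters.* Take $\eta=4$ and $h(t)=J(t)+t/(1+t)$. Then $h(t)\le2t$, and $h(t)$ has order $\sqrt t$ for $t\ge1$. The functions $\varphi(x)=(1-e^{-x})/x$ and $\psi(x)=1/(1-e^{-x})$ are strictly decreasing, with $\varphi(2)\psi(2)=1/2$.

Fix a large integer $n_2$, and put $\gamma=2\log n_2$ and $\delta=\gamma^{-2}$. We then take $\theta$ large; $o(1)$ refers to $\theta\to\infty$ with $n_2$ fixed. Set

$$\Gamma=\theta^{3/4},\qquad n_1=\lceil e^{\Gamma\psi(2)}\rceil,\qquad n_0=\lceil\Gamma n_1/\gamma\rceil,$$

$$M=n_0+n_1+n_2,\qquad a=\frac1{2M},\qquad\tilde\alpha=\frac{\gamma}{a\,h(1)\,n_1}.$$

Split the phases into consecutive groups $G_0,G_1,G_2$ of sizes $n_0,n_1,n_2$. Choose strictly increasing thresholds, close to $\theta^i$ on $G_i$, and a small $\sigma^2>0$. By compactness, we can ensure that each $\log p_m$ is within $1/\theta$ of its value for thresholds exactly $\theta^i$ and zero noise, uniformly on $\Delta$.

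For a success vector $\mathbf p\in(0,1)^M$, put $H_i=-\sum_{k\in G_i}\log\bar p_k$ and $X=H_1+H_2$. Let $\Omega$ consist of those $\mathbf p$ for which $\log p_k$ varies by at most $2/\theta$ within each group and

$$H_0\le1/\theta,\qquad|X-2|\le\delta,\qquad H_2\in[0,\delta]\cup[\tfrac12,\tfrac32].$$

Primes denote values after one pass, that is, after applying (1) and then (2). All estimates below are uniform on $\Omega$.

*One pass.* On $\Omega$ we have $w_{M+1}<1/2$, so $D<2M$ and $\Pi_k=aw_k\psi(H_0+X)$. On $G_1$, $-\log\bar p_k=(1+o(1))H_1/n_1$, so $\sum_{k\in G_1}w_k=n_1(\varphi(H_1)+o(1))$. The group loads $\Lambda_i=\tilde\alpha\sum_{k\in G_i}\Pi_k$ therefore satisfy

$$h(1)\Lambda_0=\Gamma(\psi(X)+o(1)),\qquad h(1)\Lambda_1=\gamma\varphi(H_1)\psi(X)+o(1),\qquad\Lambda_2=O(1/n_1).$$

Each $\tilde\alpha\Pi_k$ is $O(1/n_1)$, so linearizing the logarithms in (2) costs $O(\Gamma/n_1)=o(1)$. Hence, for $m\in G_i$,

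$$-\log p'_m=\sum_{j=0}^2\Lambda_j\,h(\theta^{1+j-i})+o(1).$$

On $G_0$ this is at least of order $\Gamma\sqrt\theta$, while $\log n_0=O(\Gamma)$. Thus $H_0'\le1/\theta$. On $G_1$ it equals $\Gamma(\psi(X)+o(1))$, and on $G_2$ it equals $\gamma\varphi(H_1)\psi(X)+o(1)$. Consequently,

$$H_1'=\exp\{\Gamma(\psi(2)-\psi(X)+o(1))\},\tag{4}$$

$$H_2'=(1+O(e^{-\gamma/3}))\exp\{\gamma(\tfrac12-\varphi(H_1)\psi(X))+o(1)\},\tag{5}$$

where the implied constant in (5) is absolute.

If $H_2\le\delta$, the exponent in (5) is $O(1/\gamma)+o(1)$, so $H_2'\in[\frac12,\frac32]$. If $H_2\ge\frac12$, then $H_1\le\frac32+\delta$. The exponent is then at most $-b\gamma$ for an absolute constant $b>0$, so $H_2'\le\delta$. The choice of thresholds keeps the variation of $\log p'_k$ within each group at most $2/\theta$.

Thus $H_2$ switches between its two intervals, and $\mathbf p'$ meets every condition of $\Omega$ except possibly $|X'-2|\le\delta$. By (4), $X=2+\delta$ forces $H_1'\to\infty$, and hence $X'>2+\delta$. Likewise, $X=2-\delta$ forces $H_1'\to0$, and hence $X'\le\frac32+o(1)<2-\delta$.

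*An orbit that stays in $\Omega$.* Call a path in $\Omega$ a *crossing* if it joins $X=2-\delta$ to $X=2+\delta$. One crossing is obtained by taking $\mathbf p$ constant on each group, with $H_0=1/\theta$, $H_2=1$, and $H_1$ running through $[1-\delta,1+\delta]$. By the intermediate value theorem, every crossing has a closed subpath whose image under one pass is again a crossing.

Repeating this gives nested compact parameter intervals. A point in their intersection yields a vector $\mathbf p$ whose whole orbit stays in $\Omega$. Initialize the algorithm with the corresponding vector (1). Then $H_2$ changes by at least $\frac12-\delta$ at every pass. Since $\sigma^2>0$, the function $H_2(\mathbf p(\boldsymbol\Pi))$ is uniformly continuous on $\Delta$, so successive iterates stay a fixed positive distance apart. ∎
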